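# Kernel Alignment Regret against Adaptive Adversaries: The Square-root Price of Online Kernel Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the per-round time that online kernel selection needs for kernel alignment regret bounds, in online classification with the hinge loss and $K$ normalized kernels. Let $\mathcal A$ be the smallest alignment in the candidate set. For general kernels, earlier algorithms with $\tilde O(\sqrt{\mathcal A})$ regret take time linear in $K$. We show that, against an adaptive adversary and for $K\le\mathcal A$, the right factor is $\sqrt K$. We give an algorithm that combines arbitrary kernels and, with high probability, has $\tilde O((1+\|f\|)\sqrt{\mathcal A})$ regret in $\tilde O(\sqrt K\mathcal A)$ time per round. Conversely, if the instances are accessed only through kernel evaluations and the adversary sees the past evaluations, then this regret requires a per-round budget of $\tilde\Omega(\sqrt K\mathcal A)$ evaluations. In the same setting we determine the whole trade-off. For competitors of norm at most 3 and per-round time $\tilde\Theta(C)$ with $C\ge K$, the optimal regret is
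$$\tilde\Theta\big(\sqrt{\mathcal A}+\mathcal A/\sqrt C+K^{1/6}\mathcal A^{5/6}C^{-1/3}\big).$$

**Keywords:** Model selection · Online learning · Kernel method · Lower bound.

## 1 Introduction

In online kernel selection, a learner predicts the labels of a stream of $T$ examples and competes with the best hypothesis in any of $K$ reproducing kernel Hilbert spaces (RKHSs). Not knowing the right kernel costs little in regret, since one can run $K$ learners and aggregate them. Doing so, however, multiplies the running time by $K$. A central question of the area is how much of this factor is necessary.

Liao and Li [12] brought data-dependent bounds to this question. They measured a kernel by its alignment, a quantity in $[0,T]$ that is small when the kernel fits the labels. With $\mathcal A$ the smallest alignment, they obtained high-probability regret $\tilde O(\sqrt{\mathcal A})$ in $O(KT)$ time per round, and $\tilde O(\sqrt{K\mathcal A})$ in $O(T/K)$ time. They asked whether $O(\sqrt{\mathcal A})$ regret is possible in $O(\mathcal A)$ time.

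We settle this question, up to logarithmic factors, for adaptive adversaries and black-box kernels. The answer is yes for one kernel and no for many. For $K\le\mathcal A$, the time needed is $\tilde\Theta(\sqrt K\mathcal A)$. We prove three results.

- **An algorithm** (Theorems 2 and 3). It needs no knowledge of $\mathcal A$, of the norm of the competitor, or of the spectra of the kernels. Like multi-kernel methods, it combines several kernels in a prediction.
- **A lower bound** (Theorem 4). It holds for all randomized algorithms that access the instances through kernel evaluations, with unlimited memory and arithmetic. The adversary uses only the list of past evaluations.
- **The optimal trade-off** between regret and time, for $K\le\mathcal A$ and budgets $C\ge K$ (Corollary 2). Its exponent $K^{1/6}$ does not arise from the usual reductions to experts or bandits.

The table compares the bounds for $K\le\mathcal A$ and competitors of constant norm, without logarithmic factors.

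| Algorithm | Regret | Per-round time |
|---|---|---|
| Expert advice [12] | $\sqrt{\mathcal A}$ | $KT$ |
| B(AO)$_2$KS [12] | $\sqrt{K\mathcal A}$ | $T/K$ |
| M-OMD-H [11], tuned to $\mathcal A$ | $\sqrt{\mathcal A}$ in expectation | $K\mathcal A$ |
| This paper, $\beta=1$ | $\sqrt{\mathcal A}$ | $\sqrt K\mathcal A$ |
| This paper, $\beta=K$ | $\sqrt{K\mathcal A}$ | $K+\mathcal A/K$ |

### 1.1 Related work

Yang et al. [18] reduced online kernel selection to a bandit problem. Shen et al. [16] aggregated $K$ learners built on random features. Li and Liao [9] proved an $\Omega(\max\{\sqrt T,T/\sqrt B\})$ lower bound for algorithms that keep $B$ examples. They matched it with a buffer shared by the kernels, on which all $K$ kernels are evaluated. For one kernel, they obtained $O(\sqrt{\mathcal A})$ regret in polylogarithmic time when the eigenvalues decay exponentially [10]. The closest upper bound for general kernels is that of [11], shown in the table.

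Lower bounds on kernel evaluations are known for batch problems with one kernel [2, 5]. Peng and Rubinstein [14] found a square-root law for the *memory* needed to learn from experts against an adaptive adversary. Our adversary shares their principle of spoiling whatever the learner has invested in. The resource, the construction and the proof are different.

Our algorithm uses several known ideas. The prediction rule is a form of approachability [1] or defensive forecasting [17]. The previous example serves as a hint, as in [3, 12]. We correct a cheap estimate by occasional exact observations, as in [12]. We do this on several levels [6], and train the estimates by Kaczmarz steps [15].

## 2 Problem Setting

Let $\mathcal I_T=\{(\mathbf x_t,y_t)\}_{t\in[T]}$ with $y_t\in\{-1,1\}$. Let $\kappa_1,\dots,\kappa_K$ be positive semidefinite kernels with $\kappa_i(\mathbf x,\mathbf x)=1$. Their RKHSs are $\mathcal H_i$, and $\phi_i(\mathbf x)=\kappa_i(\mathbf x,\cdot)$. At round $t$ the learner receives $\mathbf x_t$, outputs $\hat y_t\in\mathbb R$, and then sees $y_t$. With the hinge loss $\ell(u,y)=\max\{0,1-yu\}$, the regret against $f\in\mathcal H_i$ is
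$$\mathrm{Reg}_T(f)=\sum_{t=1}^T\ell(\hat y_t,y_t)-\sum_{t=1}^T\ell(f(\mathbf x_t),y_t).$$

**Definition 1 (Alignment [12]).** Let $\mathbf K_i$ be the kernel matrix, $\mathbf Y$ the label vector, and $\mu_i=\frac1T\sum_ty_t\phi_i(\mathbf x_t)$. Then
$$\mathcal A(\mathcal I_T,\kappa_i)=T-\tfrac1T\mathbf Y^\top\mathbf K_i\mathbf Y=\sum_{t=1}^T\|y_t\phi_i(\mathbf x_t)-\mu_i\|^2,\qquad \mathcal A=\min_i\mathcal A(\mathcal I_T,\kappa_i).$$

**Definition 2 (Adaptive adversary).** An adaptive adversary chooses $(\mathbf x_t,y_t)$ knowing all that the learner did in earlier rounds, including its kernel evaluations and its coins.

**Definition 3 (Budget).** An algorithm has budget $C$ if it learns about the instances only through evaluations $\kappa_i(\mathbf x_s,\mathbf x_{s'})$ on instances already received, and makes at most $C$ of them in every round. It may choose each evaluation adaptively.

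In the upper bounds, a kernel evaluation or an arithmetic operation takes unit time. The notation $\tilde O$ hides powers of $\ln(KT/\delta)$, where $\delta$ is the failure probability. Proofs not given in the main text are in the supplementary material.

## 3 A High-probability Regret Bound in $\tilde O(\sqrt K\mathcal A)$ Time

### 3.1 Warm-up

We begin with a cheap *base predictor*. Expert $i$ predicts $\mathrm{sign}(y_{t-1}\kappa_i(\mathbf x_{t-1},\mathbf x_t))$, with ties and the first round decided arbitrarily. Let $b_t\in\{-1,1\}$ be the weighted majority vote [13] of these experts, and let $M$ be its number of mistakes.

**Lemma 1.** *The base predictor takes $O(K)$ time per round, and $M\le2.5(2\mathcal A+1+\log_2K)$. If $K=1$, then $M\le2\mathcal A+1$.*

The next rule turns a real score $S_t$ into a prediction. It has an integer *balancing factor* $\beta\ge1$ and keeps two numbers $z$ and $v$, both initially zero. It predicts
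$$\hat y_t=\frac{S_t+vb_t}{\max\{|S_t+vb_t|,\,z\}}\in[-1,1],\qquad\text{with }0/0=0.\tag{1}$$
A round is *active* if $\hat y_t\ne y_t$. Only active rounds cause an update:
$$z\leftarrow\max\{0,\,z-y_t\hat y_t/\beta\},\qquad v\leftarrow v+y_tb_t/\beta.\tag{2}$$

**Lemma 2.** *In an active round, $z^2+v^2$ grows by at most $(2-2y_tS_t)/\beta$. Suppose the rule is run from $z=v=0$ on an interval whose active rounds form the set $\mathcal N$. At the end, $|\mathcal N|\le2M+\beta v$, and the regret on the interval against any $f\in\mathcal H_i$ is at most*
$$\beta z+\|f\|\cdot\Big\|\sum_{t\in\mathcal N}y_t\phi_i(\mathbf x_t)\Big\|.$$

For one kernel, take $\beta=1$ and $S_t=h(\mathbf x_t)$, where $h$ is the sum of $y_s\phi_1(\mathbf x_s)$ over the past active rounds.

**Theorem 1.** *For $K=1$, this deterministic algorithm keeps at most $8\mathcal A+7$ support vectors, and $\mathrm{Reg}_T(f)\le(1+\|f\|)\sqrt{24\mathcal A+21}$ for all $f\in\mathcal H_1$.*

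### 3.2 A More Efficient Algorithm

With $K$ kernels, we would like to keep a sum $h_i$ for every kernel and predict from a weighted average of the values $h_i(\mathbf x_t)$. Computing all of them takes $K\mathcal A$ time. Sampling a few kernels does not suffice, because $|h_i(\mathbf x_t)|$ can be of order $\sqrt{\mathcal A}$, while we need the average to within a constant.

We therefore give each $h_i$ a sequence of *proxies* $g_{i,0},\dots,g_{i,J}$, where $g_{i,j}$ has about $2^j$ support vectors. Whenever $h_i(\mathbf x_t)$ is computed during an update, some proxies are corrected to agree with it. Coarse proxies are cheap and are sampled for many kernels. Fine corrections are small and need few samples.

Two features make this work against an adaptive adversary. First, the randomness of each round is drawn afresh. Second, the score includes the errors $h_i-g_{i,j}$ of the proxies, so rule (1) also keeps these errors small.

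Let $\lambda=\lceil c\ln(2KT/\delta)\rceil$ for a large absolute constant $c$, and let $\eta=1/(32\lambda)$. The algorithm runs in epochs $n=1,2,4,\dots$, and epoch $n$ ends after $\beta n$ active rounds. The base predictor is never restarted. In epoch $n$ we set
$$\theta=\frac1{2^{11}\lambda^3n},\qquad\gamma_j=\frac{2^j}n,\qquad J=\min\Big\{j\ge0:\gamma_j\ge\min\big\{1,\max\{\sqrt{\beta/K},\,n^{-1/2}\}\big\}\Big\}.$$
Thus $n^{-1/2}\le\gamma_J\le1$ and $J+1\le\lambda$. We write $g_{i,J+1}=h_i$. We call the method MP-OKS (Multilevel Proxies for Online Kernel Selection).

**Algorithm 1 (MP-OKS, one epoch).** Set $z$, $v$, the scores $s_i$, and all $h_i$ and $g_{i,j}$ to zero. In each round $t$:

1. Compute $b_t$ and the distribution $q_i\propto\exp(\theta s_i)$ on $[K]$.
2. For $j=0,\dots,J$, let $\hat d_j$ be the median of $8\lambda$ independent averages. Each average is over $\lceil384\lambda^4/\gamma_j\rceil$ values $(g_{i,j+1}-g_{i,j})(\mathbf x_t)$, with $i$ drawn independently from $q$.
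3. Put $S_t=\sum_{j=0}^J(j+1)\hat d_j$, predict by (1), and receive $y_t$.
4. If the round is active, apply (2). Then *touch* each kernel $i$ independently with probability $1/\beta$, as follows.
   - Draw $\omega$ uniformly from $[0,1]$ and put $\xi_j=\mathbb I_{\omega\le\gamma_j}$ for $j\le J$.
   - Compute $g_{i,j}(\mathbf x_t)$ for all $j\le J$. If $\xi_J=1$, also compute $h_i(\mathbf x_t)$. Write $E_{i,j}=(h_i-g_{i,j})(\mathbf x_t)$, which is needed only when $\xi_J=1$.
   - Put $\hat F_i=\sum_{j=0}^J(g_{i,J}-g_{i,j})(\mathbf x_t)+(J+1)\xi_JE_{i,J}/\gamma_J$.
   - Update $s_i\leftarrow s_i+2y_t\hat F_i-\eta\sum_{j\le J}\xi_jE_{i,j}^2$.
   - Update $g_{i,j}\leftarrow g_{i,j}+\xi_jE_{i,j}\phi_i(\mathbf x_t)$ for $j\le J$, and $h_i\leftarrow h_i+y_t\phi_i(\mathbf x_t)$.

### 3.3 Regret Bound

The main technical step bounds the state of the rule and the errors of all proxies together.

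**Lemma 3.** *Against any adaptive adversary, with probability at least $1-\delta/2$, the following holds for all $i$ at all times of every epoch $n$:*
$$z^2+v^2+\sum_{j=0}^J\|h_i-g_{i,j}\|^2\le2^{13}\lambda^4n.$$

**Theorem 2.** *Against any adaptive adversary, with probability at least $1-\delta$, MP-OKS satisfies, for all $i\in[K]$ and all $f\in\mathcal H_i$,*
$$\mathrm{Reg}_T(f)=\tilde O\big((1+\|f\|)(\sqrt{\beta\mathcal A}+\beta)\big).$$

The smallest alignment controls the regret against every kernel, including the poorly aligned ones.

### 3.4 Time Complexity Analysis

**Theorem 3.** *On the event of Theorem 2, every round of MP-OKS takes time*
$$\tilde O\Big(K+\frac{\mathcal A}\beta+\frac{\sqrt K\mathcal A+K\sqrt{\mathcal A}}{\beta^{3/2}}\Big).$$

For $\beta=1$ and $K\le\mathcal A$, the source of the factor $\sqrt K$ is easy to see. Prediction costs about $n/\gamma_J$, training the proxies costs about $K\gamma_Jn$, and $\gamma_J=K^{-1/2}$ balances the two. The next section shows that every algorithm faces this conflict.

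## 4 Regret-Performance Trade-off

### 4.1 Lower Bound

**Theorem 4.** *Let $A$ exceed an absolute constant, and let $T\ge A$, $1\le K\le A$ and $C\ge1$. There are $K$ normalized kernels with the following property. For every randomized algorithm with budget $C$, some adaptive adversary always ensures $\mathcal A(\mathcal I_T,\kappa_i)\le A$ for all $i$, and forces*
$$\mathbb E\Big[\max_{i}\max_{f\in\mathcal H_i,\ \|f\|\le3}\mathrm{Reg}_T(f)\Big]=\tilde\Omega\Big(\sqrt A+\frac A{\sqrt C}+\frac{K^{1/6}A^{5/6}}{C^{1/3}}\Big).$$
*The adversary looks only at which evaluations were made. Here $\tilde\Omega$ hides only powers of $\ln A$.*

The first two terms have the form of known bounds [9], and we include proofs for our model. The third is the main one.

In its proof, every kernel carries a weak signal about the label, covered by noise. The noise is designed so that an example used in $m$ evaluations still contributes noise of size about $1/\sqrt m$ to the next one. Once an example has been used too often under some kernel, the adversary removes the signal between it and all later examples. A kernel can absorb many such removals and keep its good hypothesis, and the learner cannot afford to exhaust all $K$ kernels.

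Independent noise of this size would destroy positive semidefiniteness. The noise must have low rank, so its entries are dependent. The following lemma shows that adaptive queries cannot exploit this dependence.

Let $V$ be a set of $N\ge2$ vertices. For this lemma and the proof of Theorem 4, put $L=\lceil\log_2N\rceil+1$ and $\lambda=100L^2$. For $0\le j<L$, put $m_j=2^j$ and $k_j=256\lambda^2m_j$. For each *layer* $l\in[L]$ and each $j$, let $\Xi^{l,j}\in\mathbb R^{V\times k_j}$ have independent $\mathcal N(0,1/k_j)$ entries, and let $G^{l,j}=\Xi^{l,j}(\Xi^{l,j})^\top$. For each unordered pair $e$ of distinct vertices, define
$$W_e=\sum_{l,j}G^{l,j}_e+Z_e/N,\tag{3}$$
where the $Z_e$ are standard normal and all these variables are independent.

A deterministic algorithm adaptively queries a list $Q$ of distinct pairs and receives the answers $a=W_Q$. Let $\deg(s)$ be the degree of $s$ in $Q$. Let $p_Q$ be the joint density of $W$ on a fixed list $Q$. A shift $\Delta\in\mathbb R^Q$ is *predictable* if each $\Delta_e$ is determined by the answers received before $e$ is queried.

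**Lemma 4.** *For every predictable $\Delta$, the following implication holds with probability at least $1-e^{-\lambda/2}$. Suppose $\Delta$ is supported on distinct pairs $e_s\ni s$, one for each $s$ in a set $X\subseteq V$. Suppose also that $|\Delta_{e_s}|\le r$ and*
$$r^2\sum_{s\in X}\deg(s)\le2^{-15}\lambda^{-4}.$$
*Then $p_Q(a+\Delta)\ge e^{-1}p_Q(a)$.*

### 4.2 The Optimal Trade-off

Both corollaries concern adaptive adversaries that ensure $\mathcal A\le A$, and competitors of norm at most 3. They assume $K\le A\le T$, with $A$ above the constant of Theorem 4.

**Corollary 1.** *MP-OKS with $\beta=1$ has $\tilde O(\sqrt A)$ regret in $\tilde O(\sqrt KA)$ time per round, with high probability. Any algorithm that guarantees $\tilde O(\sqrt A)$ expected regret for all sets of $K$ normalized kernels needs budget $\tilde\Omega(\sqrt KA)$.*

*Proof.* Since $K\sqrt A\le\sqrt KA$, the first claim follows from Theorems 2 and 3. By Theorem 4, regret $R$ requires $C=\tilde\Omega(\sqrt KA^{5/2}/R^3)$. ∎

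**Corollary 2.** *For $C\ge K$, the optimal expected regret at per-round time $\tilde\Theta(C)$, among algorithms that access the instances through kernel evaluations, is*
$$\tilde\Theta\big(\sqrt A+A/\sqrt C+K^{1/6}A^{5/6}C^{-1/3}\big).$$

*Proof.* The lower bound is Theorem 4. For the upper bound, take $\delta=1/T$ and
$$\beta=\big\lceil\max\{1,\ A/C,\ (\sqrt KA/C)^{2/3}\}\big\rceil=O(A).$$
The time in Theorem 3 is then $\tilde O(C)$, and $\sqrt{\beta A}+\beta$ has the stated order. If the time bound is ever reached, stop and predict 0 from then on. The failure event adds at most $2\delta T=2$ to the expected regret. ∎

**Remark 1.** The time complexity sought in [12] is $C=A$. At this budget the optimal regret is $\tilde\Theta(K^{1/6}\sqrt A)$. The number of kernels has no polynomial effect on the regret when $C\le A/K$ or $C\ge\sqrt KA$. Between these values, the third term of Corollary 2 dominates.

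## 5 Conclusion

For black-box kernels and adaptive adversaries, selecting among $K\le\mathcal A$ kernels at the optimal regret takes $\sqrt K$ times the per-round time of learning with one kernel, up to logarithmic factors. One algorithm with a balancing factor attains the whole trade-off for budgets $C\ge K$.

The lower bound concerns the worst round. Its main term uses the adversary's knowledge of past evaluations. It does not rule out faster algorithms for oblivious adversaries, for amortized time, or for kernels with known structure. We have not optimized the logarithmic factors.

# Supplementary Material

We use three published inequalities.

- **(I1)** [8] Let a martingale in a Hilbert space have increments of norm at most 1, with conditional second moments summing to at most $n$. With probability at least $1-2e^{-\lambda}$, its norm never exceeds $\sqrt{2n\lambda}+\lambda$.
- **(I2)** [4] For $m\le k$, all singular values of an $m\times k$ standard Gaussian matrix lie within $\sqrt m+u$ of $\sqrt k$, with probability at least $1-2e^{-u^2/2}$.
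- **(I3)** (Grothendieck's inequality [7]) For a real matrix $\Theta$ and vectors $\delta_s$,
$$\Big|\sum_{s,t}\Theta_{st}\langle\delta_s,\delta_t\rangle\Big|\le2\max_s\|\delta_s\|^2\max_{x_s,x'_t\in\{\pm1\}}\sum_{s,t}\Theta_{st}x_sx'_t.$$

## A Proofs for Section 3

### A.1 Lemmas 1 and 2, and Theorem 1

*Proof of Lemma 1.* Put $u_t=y_t\phi_i(\mathbf x_t)$. If expert $i$ errs at a round $t\ge2$, then $\langle u_t,u_{t-1}\rangle\le0$, so $\|u_t-u_{t-1}\|^2\ge2$. Also
$$\sum_t\|u_t-u_{t-1}\|^2\le4\sum_t\|u_t-\mu_i\|^2=4\mathcal A(\mathcal I_T,\kappa_i).$$
So the best expert makes at most $2\mathcal A+1$ mistakes. If an expert makes $m$ mistakes, weighted majority with halving makes at most $2.5(m+\log_2K)$ [13]. For $K=1$ the vote follows the only expert. ∎

*Proof of Lemma 2.* Let $\sigma=S_t+vb_t$. In an active round, $y_t(\sigma-z\hat y_t)\le0$. Indeed, the expression vanishes if $|\sigma|\le z$. Otherwise $\hat y_t=\mathrm{sign}(\sigma)=-y_t$, and it equals $z-|\sigma|$. By (2), the growth of $z^2+v^2$ is therefore at most
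$$\frac{2y_t(vb_t-z\hat y_t)}\beta+\frac2{\beta^2}\le\frac{2-2y_tS_t}\beta.$$
Next, $\beta v=\sum_{t\in\mathcal N}y_tb_t\ge|\mathcal N|-2M$.

Inactive rounds have zero loss. In an active round the loss is $1-y_t\hat y_t$, while $\ell(f(\mathbf x_t),y_t)\ge1-y_tf(\mathbf x_t)$. Finally, (2) gives $-\sum_{t\in\mathcal N}y_t\hat y_t\le\beta z$. The regret bound follows by Cauchy–Schwarz. ∎

*Proof of Theorem 1.* In an active round, $\|h\|^2$ grows by $2y_tS_t+1$. By Lemma 2, $z^2+v^2+\|h\|^2\le3|\mathcal N|$. Hence $|\mathcal N|\le2M+\sqrt{3|\mathcal N|}$, which gives $|\mathcal N|\le4M+3\le8\mathcal A+7$. The regret is at most $z+\|f\|\|h\|\le(1+\|f\|)\sqrt{3|\mathcal N|}$. ∎

### A.2 Lemma 3

Below we exclude polynomially many events (in $K$ and $T$), each of probability at most $e^{-\lambda}$. For large $c$ their total probability is at most $\delta/2$.

Fix an epoch and put $\rho=1/\beta$ and $\Psi^*=4\lambda/\theta=2^{13}\lambda^4n$. At the start of a round, define
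$$E_{i,j}=(h_i-g_{i,j})(\mathbf x_t),\quad F_i=\sum_{j\le J}E_{i,j},\quad D_i=\sum_{j\le J}\gamma_jE_{i,j}^2,\quad\Psi_i=\sum_{j\le J}\|h_i-g_{i,j}\|^2.$$
Let $\bar F$ and $\bar D$ be the averages of $F_i$ and $D_i$ under $q$. Note that $\sum_jE_{i,j}^2\le\min\{\Psi_i,\,nD_i\}$.

**Step 1: counting.** A sum of Bernoulli variables whose conditional means total at most $u$ exceeds $2u+\lambda$ with probability at most $e^{-\lambda}$. So we may assume the following.

- In an epoch, kernel $i$ is touched at most $2n+\lambda$ times, and $g_{i,j}$ is updated at most $2^{j+1}+\lambda$ times.
- In a round, at most $2K\rho+\lambda$ kernels are touched, and at most $2K\rho\gamma_J+\lambda$ of them have $\xi_J=1$.

**Step 2: accuracy of the score.** Let $d_{i,j}=(g_{i,j+1}-g_{i,j})(\mathbf x_t)=E_{i,j}-E_{i,j+1}$, where $E_{i,J+1}=0$. Then
$$F_i=\sum_j(j+1)d_{i,j},\qquad\sum_j\gamma_jd_{i,j}^2\le3D_i.$$
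Apply Chebyshev's inequality to each average and Hoeffding's inequality to the median. Except with probability $e^{-\lambda}$,
$$\Big|\hat d_j-\sum_iq_id_{i,j}\Big|\le2\Big(\frac{\gamma_j\sum_iq_id_{i,j}^2}{384\lambda^4}\Big)^{1/2}.$$
Summing over $j$ with Cauchy–Schwarz gives
$$|S_t-\bar F|\le\Big(\frac{12\lambda^3\bar D}{384\lambda^4}\Big)^{1/2}=\sqrt{\eta\bar D}.\tag{4}$$

**Step 3: one update.** Consider an active round that starts with $\Psi_i\le\Psi^*$. Condition on everything before the kernels are touched. Write $y=y_t$ and $R_i=\sum_j\xi_jE_{i,j}^2$, and let $\chi_i$ indicate that kernel $i$ is touched.

A touch adds $(y-\xi_jE_{i,j})\phi_i(\mathbf x_t)$ to $h_i-g_{i,j}$. The squared norm of this difference then changes by
$$2yE_{i,j}+1-\xi_j(E_{i,j}^2+2yE_{i,j})\le2yE_{i,j}+3-\tfrac12\xi_jE_{i,j}^2.$$
Define
$$Y_i=\chi_i(2y\hat F_i-\eta R_i),\qquad Y_i'=\chi_i\big(2y(F_i-\hat F_i)-\eta R_i\big).$$
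Then $Y_i$ is the increment of $s_i$. Since $2\eta\le1/2$,
$$\text{the increment of }\Psi_i\text{ is at most }Y_i+Y_i'+3\lambda\chi_i.\tag{5}$$

We have $\hat F_i-F_i=(J+1)E_{i,J}(\xi_J/\gamma_J-1)$ and $\gamma_J^{-2}\le n$. Therefore
$$\mathbb E\hat F_i=F_i,\qquad\mathrm{Var}\,\hat F_i\le\lambda^2nD_i,\qquad F_i^2\le\lambda nD_i,\qquad\mathbb ER_i=D_i,\qquad\mathbb ER_i^2\le\Psi^*D_i.$$
It follows that $\theta\,\mathbb EY_i^2$ and $\theta\,\mathbb E(Y_i')^2$ are both at most
$$\rho\theta(16\lambda^2n+2\eta^2\Psi^*)D_i=\rho\eta D_i/2.$$
Also, $\theta Y_i$ and $\theta Y_i'$ are at most $4\theta\lambda\sqrt{n\Psi^*}\le1$. Since $e^x\le1+x+x^2$ for all $x\le1$,
$$\mathbb Ee^{\theta Y_i}\le1+\theta\rho(2yF_i-\eta D_i/2),\qquad\mathbb Ee^{\theta Y_i'}\le1.\tag{6}$$

**Step 4: supermartingales.** Stop all processes just before the update of the first round in which (4) fails, or which starts with some $\Psi_i>\Psi^*$. Let
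$$\Phi=e^{\theta(z^2+v^2)}\sum_ie^{\theta s_i}.$$
By Lemma 2, (6) and (4), an active round multiplies $\Phi$ in conditional expectation by at most
$$\exp\big(\theta\rho\,[\,2+2y(\bar F-S_t)-\eta\bar D/2\,]\big)\le\exp\big(\theta\rho\,[\,2+2\sqrt{\eta\bar D}-\eta\bar D/2\,]\big)\le e^{4\theta\rho}.$$
There are at most $n/\rho$ active rounds, and $4\theta n\le1$. By the maximal inequality for nonnegative supermartingales, $\Phi\le Ke^{\lambda+1}\le e^{2\lambda}$ at all times, except with probability $e^{-\lambda}$. By (6) and the same inequality, all partial sums of $\theta Y_i'$ are at most $\lambda$, except with probability $e^{-\lambda}$.

Summing (5) and using Step 1, we get
$$\theta(z^2+v^2+\Psi_i)\le\theta(z^2+v^2+s_i)+\lambda+3\theta\lambda(2n+\lambda)\le4\lambda.$$
Thus no $\Psi_i$ exceeds $\Psi^*$ after an update. Outside the excluded events the processes never stop, which proves the lemma. ∎

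### A.3 Theorems 2 and 3

We work on the event constructed in Section A.2.

**Size of the epochs.** In a completed epoch, Lemma 2 gives $\beta n\le2M+\beta\sqrt{\Psi^*}$, and hence $n\le4M/\beta+2^{13}\lambda^4$. By Lemma 1, every epoch that is started satisfies
$$n\le8M/\beta+2^{14}\lambda^4=\tilde O(1+\mathcal A/\beta).\tag{7}$$

**Regret.** The proxy $g_{i,0}$ is a sum of at most $2+\lambda$ terms, each of norm at most $\sqrt{\Psi^*}$. So $\|h_i\|\le(3+\lambda)\sqrt{\Psi^*}$.

The difference $h_i-\rho\sum_{t\in\mathcal N}y_t\phi_i(\mathbf x_t)$ is a martingale to which (I1) applies. With probability at least $1-\delta/2$, its norm is at most $\sqrt{2n\lambda}+\lambda$ for all kernels and epochs. By Lemma 2, the regret in epoch $n$ is $O((1+\|f\|)\beta\lambda^3\sqrt n)$. Summing over the epochs and using (7) proves Theorem 2.

**Time.** The base predictor, the weights and a restart take $\tilde O(K)$ time. Each draw from $q$ then takes $\tilde O(1)$ time.

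By Step 1, evaluating $g_{i,j}$ takes $\tilde O(\gamma_jn)$ time for $j\le J$, and evaluating $h_i$ takes $\tilde O(n)$ time. In line 2 of the algorithm, each level $j<J$ therefore costs $\tilde O(n)$, and level $J$ costs $\tilde O(n/\gamma_J)$. Line 4 costs $\tilde O(K+n+K\rho\gamma_Jn)$.

The choice of $J$ gives $1/\gamma_J\le1+\sqrt{K/\beta}$ and $\gamma_J\le2(\sqrt{\beta/K}+n^{-1/2})$. The total time is thus
$$\tilde O\big(K+n+n\sqrt{K/\beta}+K\sqrt n/\beta\big).$$
Substituting (7) proves Theorem 3. ∎

## B Proof of Lemma 4

We absorb the shift by moving the Gaussian factors one layer at a time. Each layer leaves a smaller error to the next. The second-order part of this error is controlled by Markov's inequality for fixed shifts, together with (I3).

**Step 1: likelihood ratios.** For $l\le L+1$, let $W^l$ be the sum (3) without the layers below $l$. Let $p^l_Q$ be its density on a fixed list $Q$, and let $a^l=W^l_Q$. Let $\mathcal F_l$ be generated by the answers and the layers below $l$. Define
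$$\Lambda_l(\Delta)=\ln\frac{p^l_Q(a^l+\Delta)}{p^l_Q(a^l)}.$$

The list $Q$ is a function of the answers. So, given the lower layers, $a^l$ has density $p_Q^l(a^l)$, with $Q$ the list that these answers produce. If each answer is lowered by a predictable $\Delta_e$, the density becomes $p_Q^l(a^l+\Delta)$, because a triangular shift preserves Lebesgue measure. Hence, for every predictable $\Delta$, and in particular for the restriction to $Q$ of a fixed matrix,
$$\mathbb Ee^{\Lambda_l(\Delta)}=1.\tag{8}$$
Let $\varphi$ be the Gaussian density of layer $l$. Given $\mathcal F_l$, this layer has density
$$\varphi(\Xi)\,p_Q^{l+1}\Big(a^l-\sum_j\big(\Xi^j(\Xi^j)^\top\big)_Q\Big)\Big/\,p_Q^l(a^l).\tag{9}$$

Let $\mathcal R_l$ be the event that, for every $j$, all principal submatrices of $G^{l,j}-I$ of order at most $m_j$ have operator norm at most $1/8$. Apply (I2) with $u=\sqrt{k_j}/34$ and take a union bound. This gives
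$$\mathbb P(\mathcal R_l^c)\le\sum_j2N^{m_j}e^{-\lambda^2m_j/10}\le e^{-\lambda}.$$

**Step 2: the inductive claim.** The *class* of a vertex $s$ is the least $j$ with $\deg(s)\le m_j$. Write $k(s)=k_j$ for that $j$. If $\deg(s)\ge1$, then $k(s)\le512\lambda^2\deg(s)$.

For a $V\times V$ matrix $D$, let $[D]_Q$ keep only the entries $(s,t)$ with $\{s,t\}\in Q$. Define $D^+\in\mathbb R^Q$ by $D^+_{\{s,t\}}=D_{st}+D_{ts}$. Let $\mathcal D(X,r)$ be the set of matrices $D=[D]_Q$ whose rows vanish outside $X$ and have Euclidean norm at most $r$. Call $(X,r)$ *admissible* if $r^2k(s)\le1$ for all $s\in X$, and put
$$w(X,r)=r^2\sum_{s\in X}k(s).$$

Define $b_{L+1}=N^2$ and $b_l=2+b_{l+1}/4$. Then $b_1\le3$.

*Claim.* For $l=L+1,\dots,1$, there are an integrable $\mathcal F_l$-measurable matrix $\Theta_l=[\Theta_l]_Q$ and an event $\mathcal G_l\in\mathcal F_l$ with the following property. On $\mathcal G_l$, for all admissible $(X,r)$ and all $D\in\mathcal D(X,r)$,
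$$\Lambda_l(D^+)\ge\langle\Theta_l,D\rangle-b_l\,w(X,r)-\frac{L+1-l}{2L}.\tag{10}$$
Moreover, $\mathbb P(\mathcal G_{L+1}^c)=0$ and $\mathbb P(\mathcal G_l^c)\le4L\big(\mathbb P(\mathcal G_{l+1}^c)+2e^{-\lambda}\big)$.

For $l=L+1$ we have
$$\Lambda_{L+1}(D^+)=-N\langle Z_Q,D^+\rangle-N^2\|D^+\|^2/2,\qquad\|D^+\|^2\le2|X|r^2.$$
So (10) holds always. Now assume the claim for $l+1$.

**Step 3: a bound on $\Theta_{l+1}$.** Let $\mathcal E$ be the event that, for all $j$, all nonempty $X\subseteq V$ and all $x,x'\in\{\pm1\}^X$,
$$\Lambda_{l+1}\Big((k_jm_j)^{-1/2}\,[x(x')^\top]_Q^+\Big)\le2\lambda|X|.$$
Each of these shifts is the restriction of a fixed matrix. By (8) and Markov's inequality,
$$\mathbb P(\mathcal E^c)\le L\sum_{u\ge1}(4N)^ue^{-2\lambda u}\le e^{-\lambda}.$$

Suppose that all vertices of $X$ have class $j$. Then $(k_jm_j)^{-1/2}[x(x')^\top]_Q$ lies in $\mathcal D(X,k_j^{-1/2})$, and $w(X,k_j^{-1/2})=|X|$. Note that $\sqrt{k_jm_j}=k_j/(16\lambda)$. On $\mathcal E\cap\mathcal G_{l+1}$, inequality (10) therefore gives
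$$\sum_{s,t\in X}(\Theta_{l+1})_{st}\,x_sx'_t\le\frac{k_j|X|}{16\lambda}\,(3\lambda+b_{l+1}).\tag{11}$$

**Step 4: moving layer $l$.** Take an admissible $(X,r)$ and $D\in\mathcal D(X,r)$. Let $X_j$ be the part of $X$ in class $j$, and let $B_j$ keep the rows of $D$ indexed by $X_j$. Dropping the index $l$, substitute
$$\Xi^j\mapsto(I+B_j)\Xi^j=\Xi^j+\delta^j.$$

The block of $B_j$ on $X_j\times X_j$ has zero trace. Its operator norm is at most $r\sqrt{m_j}\le1/2$, because its rows have norm at most $r$ and its columns have at most $m_j$ nonzero entries. The rows of $B_j$ outside $X_j$ vanish. So $I+B_j$ is invertible, and
$$\ln|\det(I+B_j)|\ge-\|B_j\|_F^2\ge-|X_j|r^2.$$
Here we used $\ln|1+\nu|\ge\mathrm{Re}\,\nu-|\nu|^2$ for each eigenvalue $\nu$, and $\sum|\nu|^2\le\|B_j\|_F^2$.

On $Q$, the substitution adds $D^+-(D_1+D_2)^+$ to $\sum_jG^j$, where
$$D_1=-\sum_j[B_j(G^j-I)]_Q,\qquad D_2=-\frac12\sum_j[\delta^j(\delta^j)^\top]_Q.$$
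Change variables in the convolution that defines $p_Q^l(a^l+D^+)$. By (9),
$$e^{\Lambda_l(D^+)}=\mathbb E\Big[\exp\big(U+\Lambda_{l+1}((D_1+D_2)^+)\big)\,\Big|\,\mathcal F_l\Big],\tag{12}$$
where
$$U=\sum_jk_j\Big(\ln|\det(I+B_j)|-\langle\Xi^j,B_j\Xi^j\rangle-\tfrac12\|\delta^j\|_F^2\Big).$$

Let $\mathcal G'=\mathcal R_l\cap\mathcal E\cap\mathcal G_{l+1}$ and $w=w(X,r)$. A vertex $s\in X_j$ has at most $m_j$ neighbours. On $\mathcal G'$, this has the following consequences.

- Row $s$ of $\delta^j$ has squared norm at most $\frac98r^2$. Hence $U\ge-\sum_jk_j\langle\Xi^j,B_j\Xi^j\rangle-\frac{25}{16}w$.
- Row $s$ of $D_1$ has norm at most $r/8$.
- Row $s$ of $D_2$ has norm at most $\frac9{16}r^2\sqrt{m_j}\le r/8$. Hence $D_1+D_2\in\mathcal D(X,r/4)$.
- By (I3) and (11), applied to each $X_j$,
$$|\langle\Theta_{l+1},D_2\rangle|\le\frac98\cdot\frac{3\lambda+b_{l+1}}{16\lambda}\,w\le\Big(\frac14+\frac{b_{l+1}}8\Big)w.$$

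Apply (10) for $l+1$ to $D_1+D_2$, noting that $w(X,r/4)=w/16$. On $\mathcal G'$, the exponent in (12) is then at least
$$\underbrace{\langle\Theta_{l+1},D_1\rangle-\sum_jk_j\langle\Xi^j,B_j\Xi^j\rangle}_{\Gamma(D)}-b_lw-\frac{L-l}{2L}.$$
The quantity $\Gamma(D)$ is linear in $D$, and its coefficients are integrable on $\mathcal G'$.

Let $\mathcal G_l$ be the event that $\mathbb P(\mathcal G'\mid\mathcal F_l)\ge1-1/(4L)$. Markov's inequality gives the claimed bound on $\mathbb P(\mathcal G_l^c)$. On $\mathcal G_l$, define $\Theta_l$ by
$$\langle\Theta_l,D\rangle=\mathbb E[\Gamma(D)\mid\mathcal F_l,\mathcal G'],$$
and set $\Theta_l=0$ elsewhere. Restrict the expectation in (12) to $\mathcal G'$ and apply Jensen's inequality. Since $\ln(1-1/(4L))\ge-1/(2L)$, we obtain (10). This proves the claim.

**Step 5: conclusion.** The recursion gives $\mathbb P(\mathcal G_1^c)\le(8L)^Le^{-\lambda}$. By (8), $\Lambda_1(-8\lambda\Delta)\le\lambda$ except with probability $e^{-\lambda}$. So this inequality and $\mathcal G_1$ both hold with probability at least $1-e^{-\lambda/2}$.

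Under the hypothesis of the lemma, $\Delta=D^+$ for some $D\in\mathcal D(X,r)$ with $w(X,r)\le(8\lambda)^{-2}$. Thus $(X,8\lambda r)$ is admissible. Applying (10) to $-8\lambda D$ gives
$$-8\lambda\langle\Theta_1,D\rangle\le\lambda+3+\tfrac12,\qquad\text{so}\qquad\langle\Theta_1,D\rangle\ge-\tfrac14.$$
Applying (10) to $D$ now gives $\Lambda_1(\Delta)\ge-\frac14-\frac3{64\lambda^2}-\frac12\ge-1$. ∎

## C Proof of Theorem 4

An instance is a $K$-tuple of unit vectors in $\ell_2$, and $\kappa_i$ is the inner product of the $i$-th components. We prove the three terms separately. Put $T_0=\lfloor A/4\rfloor$ and $N=KT_0$, with $L$ and $\lambda$ as in Section 4.1. Note that $e^{-\lambda}$ decays faster than any power of $A$.

**Padding.** Fix a unit vector $e_0$. After round $T_0$, every component of the instance is $e_0$ and the label is $+1$. Then, for all $i$,
$$\mathcal A(\mathcal I_T,\kappa_i)\le\sum_t\|y_t\phi_i(\mathbf x_t)-e_0\|^2\le4T_0\le A.$$
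Our competitors satisfy $\langle f,e_0\rangle\ge1$, so they have no loss on the padding. We may also clip the learner's predictions to $[-1,1]$, since this does not increase its loss.

**A testing bound.** In Sections C.2 and C.3 the first $T_0$ labels are independent, with $\mathbb P(y_t=1)=3/4$. Fix the learner's coins and the earlier labels. Let $p_\pm$ be the density of what the learner has seen before predicting, given $y_t=\pm1$. Since $1-y\hat y=(1-y)+y(1-\hat y)$,
$$\mathbb E\,\ell(\hat y_t,y_t)=\frac12+\int(1-\hat y_t)\Big(\frac34p_+-\frac14p_-\Big)\ge\frac12-\frac12\,\mathbb P_-\big(p_+<e^{-1}p_-\big).\tag{13}$$

### C.1 The term $\sqrt A$

In the first $T_0$ rounds, use one unit vector $w\perp e_0$ in all components, with uniformly random labels. The learner's expected loss is $T_0$. The better of the competitors $e_0\pm w$ has loss $T_0-|\sum_{t\le T_0}y_t|$. So the expected regret is $\Omega(\sqrt A)$.

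By this bound, we may assume $C\le A$ in Section C.2 and $C\le KA$ in Section C.3.

### C.2 The term $A/\sqrt C$

Let $d=C\lambda^3$, and let $w$ be the first basis vector of $\mathbb R^d$. Draw $u_t\sim\mathcal N(2y_tw,I_d)$ independently. Every component of $\mathbf x_t$ is
$$\tfrac12e_0\oplus\frac{u_t}{2\sqrt d},$$
completed to unit norm by a coordinate used in no other round.

Call the draw *good* if the following conditions hold.

- For all $t$, $\|u_t\|^2\le3d$ and $\langle u_t,w\rangle^2\le\lambda$.
- Every matrix whose rows are at most $C$ of the $u_t$ has smallest singular value at least $\sqrt{d/2}$.

Use Gaussian tail bounds for the first condition, and (I2) on the last $d-1$ coordinates for the second. A union bound shows that the draw is good with probability at least $1-e^{-\lambda/5}$. For a good draw, the projection of $w$ onto the span of any $C$ of the $u_t$ has squared norm at most $2C\lambda/d=2/\lambda^2$.

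At round $t$, give the learner all earlier vectors $u_s$, and suppose they satisfy these conditions. Its new information consists of the coordinates of $u_t$ along at most $C$ adaptively chosen orthonormal directions $o_1,o_2,\dots$. These satisfy $\sum_r\langle w,o_r\rangle^2\le2/\lambda^2$. Under $y_t=-1$,
$$\ln\frac{p_+}{p_-}=\sum_r\big(4\langle w,o_r\rangle\zeta_r-8\langle w,o_r\rangle^2\big),$$
where each $\zeta_r$ is standard normal given the past. The martingale part is sub-Gaussian with variance proxy $32/\lambda^2$. So this sum is below $-1$ with probability at most $e^{-\lambda}$. By (13), the learner's expected loss per round is at least $1/2-e^{-\lambda/5}$.

The competitor $f=2e_0+2w$ has norm at most 3 and predicts $1+\langle u_t,w\rangle/\sqrt d$. Its expected loss is at most $0.01/\sqrt d$ given $y_t=1$, and is $2-(2-o(1))/\sqrt d$ given $y_t=-1$. Its expected loss per round is therefore at most $1/2-0.4/\sqrt d$.

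If the draw is not good, the adversary plays only padding. By Cauchy–Schwarz, this changes the expected regret by $O(T_0e^{-\lambda/10})$. The expected regret is thus $\Omega(T_0/\sqrt d)=\tilde\Omega(A/\sqrt C)$.

### C.3 The term $K^{1/6}A^{5/6}C^{-1/3}$

Put
$$n=2^{25}L^4\lambda^4\,(C^2T_0/K)^{1/3},\qquad\varepsilon=n^{-1/2},\qquad m=\frac{8CT_0}{Kn}.$$
Since $K\le A\le8T_0$, we have $\varepsilon\le1/2$ and
$$64L^4\varepsilon^4\,C(m+2)\le2^{-15}\lambda^{-4}.\tag{14}$$
Since $C\le KA$, the quantity $1/\varepsilon$ is at most polynomial in $A$.

Let $V=[K]\times[T_0]$. We regard the evaluation $\kappa_i(\mathbf x_s,\mathbf x_t)$, for $s\ne t$, as a query to the pair $\{(i,s),(i,t)\}$. Diagonal and repeated evaluations give no information.

**The signal.** Fix a kernel $i$, and omit it from the notation. Let $\mathcal S_t$ be the set of indices $s<t$ such that $(i,s)$ has degree greater than $m$ at the start of round $t$. These sets increase with $t$. The kernel is *retired* at round $t$ if $|\mathcal S_t|>n/4$.

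Retiring a kernel takes more than $mn/8=CT_0/K$ of its evaluations. Hence some kernel is never retired.

Let $w,e_1,\dots,e_{T_0}$ be orthonormal and orthogonal to $e_0$. For a retired kernel, put $\zeta_t=y_te_t$. Otherwise put
$$c_t=\varepsilon^2+\sum_{u\in\mathcal S_t}c_u^2,\qquad\zeta_t=y_t\Big(\varepsilon w+e_t-\sum_{u\in\mathcal S_t}c_ue_u\Big).$$
By induction, $c_t\le\varepsilon^2+(n/4)\cdot4\varepsilon^4=2\varepsilon^2$. So $\|\zeta_t\|^2\le3/2$. For $s<t$, the inclusion $\mathcal S_s\subseteq\mathcal S_t$ gives
$$\langle\zeta_s,\zeta_t\rangle=\begin{cases}y_sy_tc_s&\text{if the kernel is not retired at round }t\text{ and }s\notin\mathcal S_t,\\0&\text{otherwise.}\end{cases}\tag{15}$$

**The instances.** Draw the noise (3) before the game. For $s\ne t$, we want
$$\kappa_i(\mathbf x_s,\mathbf x_t)=\frac14+\frac14\langle\zeta_s,\zeta_t\rangle+\frac{W_{\{(i,s),(i,t)\}}}{8L^2}.\tag{16}$$
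Call the noise *good* if all events $\mathcal R_l$ hold and $\max_e|Z_e|\le L^2$. For large $A$, this has probability at least $1-(L+1)e^{-\lambda}$.

For good noise, let the $i$-th component of $\mathbf x_t$ be the orthogonal sum
$$\tfrac12e_0\ \oplus\ \tfrac12\zeta_t\ \oplus\ (8L^2)^{-1/2}\big(\Xi^{l,j}_{(i,t)}\big)_{l,j}\ \oplus\ \nu_t.$$
We require $\langle\nu_s,\nu_t\rangle=Z_{\{(i,s),(i,t)\}}/(8L^2N)$, and we require $\|\nu_t\|^2$ to complete the squared norm to 1.

The required diagonal entries are at least $1-\frac14-\frac38-\frac9{64}>\frac18$. The absolute values of the off-diagonal entries in a row sum to at most $\frac18$. So the Gram matrix of the $\nu_t$ is strictly diagonally dominant. The Cholesky procedure then produces these vectors one round at a time, and (16) holds.

If the noise is not good, the adversary plays only padding, and the maximal regret is nonnegative. Below we analyse the game in which the answers always follow (16). The regret in each of its rounds lies in $[-2,2]$. So the expected regret of the real game is smaller by at most $2T_0(L+1)e^{-\lambda}$.

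**The competitor.** In a kernel that is never retired, take $f=(2-2\varepsilon)e_0+2w$. Then $\|f\|\le3$ and $f(\mathbf x_t)=1-\varepsilon+\varepsilon y_t$. Its loss is $(2-2\varepsilon)\mathbb I_{y_t=-1}$, whichever kernel this is. The expected loss per round is $1/2-\varepsilon/2$.

**The learner.** Fix $t\le T_0$, the learner's coins, and $y_1,\dots,y_{t-1}$. Suppose that $y_t=-1$. By (15), the first two terms of (16) are determined by the earlier answers. Subtract them and multiply by $8L^2$. Up to its prediction at round $t$, the learner is then a deterministic algorithm that adaptively queries $W$. Its answers $a$ have density $p_-=p_Q(a)$.

If instead $y_t=+1$, the same transformed answers are raised by $4L^2y_sc_s$ on each pair $\{(i,s),(i,t)\}$ in the first case of (15). All other answers are unchanged. So $p_+=p_Q(a+\Delta)$ for a predictable shift $\Delta$ whose entries have magnitude at most $r=8L^2\varepsilon^2$.

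Let $X$ consist of the vertices $(i,s)$ in the shifted pairs that are queried. Then $|X|\le C$. Each vertex of $X$ had degree at most $m$ at the start of the round, and the round adds at most $2C$ to the total degree. Hence
$$\sum_{x\in X}\deg(x)\le C(m+2).$$
By (14), Lemma 4 applies and gives $\mathbb P_-(p_+<e^{-1}p_-)\le e^{-\lambda/2}$. By (13), the learner's expected loss in round $t$ is at least $1/2-e^{-\lambda/2}/2$.

Summing over $t\le T_0$, the expected regret is at least
$$T_0\Big(\frac\varepsilon2-\frac{e^{-\lambda/2}}2-2(L+1)e^{-\lambda}\Big)\ge\frac{\varepsilon T_0}4=\tilde\Omega\big(K^{1/6}A^{5/6}C^{-1/3}\big).$$
Taking the best of the three adversaries proves Theorem 4. ∎
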